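\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\setlist[enumerate]{itemsep=2pt, topsep=3pt, label={\upshape (\roman*)}}

\newcommand{\Xsf}{\mathsf X}
\newcommand{\Asf}{\mathsf A}
\newcommand{\1}{\mathbf 1}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Value Iteration without Contractivity:\\ A Sharp Rate Threshold}
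\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    When contractivity is replaced by global stability of the policy operators,
    value function iteration is guaranteed to converge only from above.  We
    determine how fast the policy operators must converge for this restriction
    to disappear.  We consider globally stable, order bounded programs with
    finitely many actions, affine policy operators, and bounded discount factors
    that may exceed one.  Suppose that the policy operators converge at rate
    $\exp(-\delta_1 - \cdots - \delta_n)$, uniformly over policies but not over
    states, where $\delta_n \downarrow 0$ obeys a mild regularity condition.
    This rate forces value function iteration to converge from every initial
    condition if and only if $\sum_n \delta_n^2 = \infty$.  Thus
    $\exp(-n^\alpha)$ suffices for $\alpha = 1/2$ and for no smaller $\alpha$.
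    Above the threshold we identify the exponent of the worst-case error within
    a factor of two, and to leading order for deterministic programs.  For
    stochastic shortest path problems in weighted spaces, with weight at least
    one and costs of either sign, the threshold is summability of the rate.
\end{abstract}

\section{Introduction}\label{s:intro}

Under the contraction approach to dynamic programming, value function iteration
(VFI) can be started anywhere.  The Bellman operator inherits the common modulus
of the policy operators, so the error bound for evaluating a policy is also an
error bound for computing the value function.

\citet{psy} show that much of the theory survives when the policy operators are
merely globally stable, for example in the topology of pointwise convergence.
No rate is imposed.  Under order-theoretic side conditions, they prove that an
optimal policy exists, that the Bellman operator $T$ has a unique fixed point
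$v^*$, and that $T^n v \downarrow v^*$ whenever $Tv \leq v$.  They also note
that their assumptions do not require $T$ to be globally stable.  This leaves
the question of how much must be added, still in terms of the policy operators
alone, to recover convergence from every initial condition.

We answer this question in terms of rates, for programs with finitely many
actions and affine policy operators.  Discount factors may depend on the state
and the action, and are bounded by a constant $\lambda > 1$.  We keep all
hypotheses of \citet{psy} and suppose in addition that, at each state, the
policy operators converge at a common rate
\begin{equation*}
    r_n = \exp(-\delta_1 - \cdots - \delta_n),
    \qquad \delta_n \downarrow 0 .
\end{equation*}
The constant in front of $r_n$ may depend on the state.  Estimates that are
uniform over policies but not over states are natural here, and \citet{psy}
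obtain one in their treatment of optimal stopping.  To exclude erratic rates, we
assume that $\log(1/r_n)/\log n$ has a limit, possibly infinite.

The rate $r_n$ tends to zero when $\sum_n \delta_n = \infty$.  Our main result,
Theorem~\ref{t:threshold}, is that it guarantees global stability of $T$ exactly
when
\begin{equation*}
    \sum_n \delta_n^2 = \infty .
\end{equation*}
The threshold is the same for every $\lambda > 1$.  When the series converges,
VFI fails in a deterministic program with countably many states and two
actions.  It can even select a suboptimal policy at every iteration, although
Howard policy iteration converges from every initial condition.

We also quantify the speed that is lost above the threshold.  Let
\begin{equation}\label{eq:Psi}
    \Psi(n) \coloneqq \min_{\epsilon > 0}
    \Big\{ n \epsilon + \frac{1}{2 \log \lambda}
        \sum_{t \geq 1} (\delta_t - \epsilon)_+^2 \Big\}.
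\end{equation}
The error of VFI at each state is $O(e^{-\gamma \Psi(n)})$ for every
$\gamma < 1/2$.  For deterministic programs this holds for every $\gamma < 1$,
and there are deterministic counterexamples for every $\gamma > 1$.  In
particular, when policy evaluation converges like $e^{-\sqrt n}$, the worst-case
convergence of VFI is polynomial.

Our results are related to a literature that passes from stationary to
nonstationary policies.  With finitely many states and actions, stability of
every stationary policy implies geometric stability of all sequences of
policies, so no threshold arises
\citep{veinott, bertsekas1991, blondel}.  \citet{pliska} treats transient models
on general state spaces using bounds that are uniform over states.  For discount
factors that can exceed one, \citet{stachurski2021} and \citet{toda} obtain
geometric convergence from spectral radius conditions.  The recent theory of
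\citet{psyeh} extends this approach to action-dependent discounting, under a
condition that is uniform over states and over sequences of policies.  Without
contractivity, \citet{bertsekas2017} uses stability of individual policy
operators to obtain convergence of VFI from above, while the total reward
literature imposes tail conditions on all nonstationary policies
\citep{vanhee, feinberg}.  We are not aware of an earlier result that
identifies the subexponential rates that pass stability from the policy
operators to the Bellman operator.

We give two applications.  The first works out the case of stretched exponential
rates.  The second concerns stochastic shortest path problems with unbounded
costs in weighted spaces, a direction proposed by \citet{psy}.  When the weight
is at least one, the threshold moves to $\sum_n r_n < \infty$.  Below it, VFI
started from zero can diverge to $-\infty$.

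Section~\ref{s:prel} describes the model and the class of rates.
Section~\ref{s:results} proves the lower bound, the upper bounds and the
threshold theorem.  The applications are in Section~\ref{s:app}, and
Section~\ref{s:conc} lists open questions.  A lemma on the function $\Psi$ is
proved in the appendix.

\section{Preliminaries}\label{s:prel}

We first introduce the programs under study and recall what is known about them.
We then define rates of convergence.

\subsection{Linear Decision Processes}

Let $\Xsf$ be a measurable space and let $b\Xsf$ be the set of bounded
measurable real functions on $\Xsf$.  We write $\|\cdot\|$ for the supremum norm
and $\1$ for the constant function one.  Order and convergence in $b\Xsf$ are
always pointwise.

Let $\Asf$ be a finite set of actions.  Borrowing a term from \citet{psyeh}, a
\emph{linear decision process} (LDP) \emph{with bound $\lambda$} assigns to each
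$a \in \Asf$ a cost $c_a \in b\Xsf$ and a nonnegative kernel $K_a$ on $\Xsf$ with
$K_a \1 \leq \lambda$, where $(K_a g)(x) = \int g(y) K_a(x, \diff y)$.  The
kernel combines transition probabilities and discounting.  The LDP is
\emph{deterministic} if singletons are measurable and
\begin{equation*}
    (K_a g)(x) = \beta(x, a) \, g(F(x, a))
\end{equation*}
for some law of motion $F$ and discount factors $\beta(x,a) \in [0, \lambda]$.

A \emph{policy} is a measurable map $\sigma \colon \Xsf \to \Asf$, and $\Sigma$
is the set of policies.  Put $c_\sigma(x) = c_{\sigma(x)}(x)$ and
$K_\sigma(x, \cdot) = K_{\sigma(x)}(x, \cdot)$.  The \emph{policy operators},
the \emph{Bellman operator} and the \emph{discount operator} are
\begin{equation*}
    T_\sigma v = c_\sigma + K_\sigma v,
    \qquad
    T v = \min_{a \in \Asf} \, (c_a + K_a v),
    \qquad
    D g = \max_{a \in \Asf} K_a g .
\end{equation*}
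The operator $D$ is order preserving, subadditive and positively homogeneous.
Because $\Asf$ is finite, each $v \in b\Xsf$ has a \emph{$v$-greedy} policy,
that is, a $\sigma$ with $T_\sigma v = Tv$.  Likewise, each $g \in b\Xsf$ admits
a $\sigma$ with $K_\sigma g = Dg$.

A self-map on $b\Xsf$ is \emph{globally stable} if it has exactly one fixed
point and every trajectory converges to it.  We call an LDP \emph{admissible} if
\begin{enumerate}
    \item every $T_\sigma$ is globally stable, with fixed point denoted by
        $v_\sigma$, and
    \item it is \emph{order bounded}: some $u \in b\Xsf$ satisfies
        $u \leq T_\sigma u$ for all $\sigma \in \Sigma$.
\end{enumerate}
Howard policy iteration (HPI) iterates the map $Hv = v_\sigma$, where $\sigma$
is $v$-greedy.  Greedy policies exist, and decreasing sequences that are bounded
below have infima in $b\Xsf$.  An admissible LDP therefore satisfies every
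hypothesis of Theorem~3.3 and Proposition~2.3 of \citet{psy}, which give the
following.

\begin{theorem}[Peng, Stachurski and Yang]\label{t:psy}
    For an admissible LDP there is a policy $\sigma^*$ such that
    $v^* \coloneqq v_{\sigma^*} \leq v_\sigma$ for all $\sigma \in \Sigma$, and
    $v^*$ is the only fixed point of $T$ in $b\Xsf$.  If $Tv \leq v$, then
    $v^* \leq H^n v \leq T^n v$ for all $n$ and $T^n v \downarrow v^*$.
\end{theorem}

For an admissible LDP, then, $T$ is globally stable if and only if VFI converges
to $v^*$ from every $v \in b\Xsf$.

\subsection{The Error of Value Function Iteration}

The next lemma reduces the study of worst-case errors to that of $D^n \1$.

\begin{lemma}\label{l:error}
    The following statements hold.
    \begin{enumerate}
        \item In an admissible LDP, $|T^n v - v^*| \leq \|v - v^*\| \, D^n \1$
            for all $v \in b\Xsf$ and $n \geq 0$.
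        \item If $K_\sigma^n \1 \to 0$ for all $\sigma$ and $c_a = \1 - K_a \1$
            for all $a$, then the LDP is admissible, $v^* = \1$, and
            $T^n 0 = \1 - D^n \1$.
        \item If $K_\sigma^n \1 \to 0$ for all $\sigma$ and $K_a \1 \leq \1$ for
            all $a$, then $D^n \1 \to 0$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Part (i) follows by iterating $|Tv - Tv^*| \leq D|v - v^*|$.  In (ii) we have
    $T_\sigma(\1 - g) = \1 - K_\sigma g$ and $T(\1 - g) = \1 - Dg$ for all
    $g \in b\Xsf$.  The first identity shows that $T_\sigma$ is globally stable
    with fixed point $\1$, so order boundedness holds with $u = \1$.  The second
    gives the formula for $T^n 0$.  In (iii), $D^n \1$ decreases to some
    $h \geq 0$.  By dominated convergence and finiteness of $\Asf$, we have
    $Dh = h$.  Choosing $\sigma$ with $K_\sigma h = Dh$ gives
    $h = K_\sigma^n h \leq K_\sigma^n \1 \to 0$.
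\end{proof}

\begin{remark}\label{r:norate}
    Admissibility implies that
    $K_\sigma^n \1 = T_\sigma^n(v_\sigma + \1) - v_\sigma \to 0$.  Standard
    arguments then settle several cases without any rate.  If $\lambda \leq 1$,
    Lemma~\ref{l:error} shows that $T$ is globally stable.  For any $\lambda$,
    \begin{equation}\label{eq:above}
        T^n v - v^* \leq T_{\sigma^*}^n v - v^*
        \leq \|v - v^*\| \, K_{\sigma^*}^n \1 \to 0 ,
    \end{equation}
    so VFI converges from every $v \geq v^*$.  If costs are nonnegative, then
    $T^n 0$ increases to a fixed point of $T$ below $v^*$, hence to $v^*$, and
    \eqref{eq:above} gives convergence from every $v \geq 0$.  Finally, HPI
    converges from every $v \in b\Xsf$ by Theorem~\ref{t:psy}, since
    $T(Hv) \leq Hv$.
\end{remark}

\subsection{Rates}

From now on we fix $\lambda > 1$ and write $\kappa \coloneqq \log \lambda$.

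\begin{definition}\label{d:rate}
    A \emph{rate} is a sequence $r = (r_n)_{n \geq 0}$ of the form
    $r_n = e^{-\phi_n}$, where $\phi_0 = 0$ and
    $\phi_n = \delta_1 + \cdots + \delta_n$, such that
    \begin{enumerate}
        \item $\delta_1 \geq \delta_2 \geq \cdots > 0$, with $\delta_n \to 0$
            and $\phi_n \to \infty$, and
        \item $\phi_n / \log n$ has a limit in $[0, \infty]$.
    \end{enumerate}
    An LDP \emph{has rate $r$} if, for each $x \in \Xsf$, there is a finite
    $C(x)$ with
    \begin{equation}\label{eq:rate}
        (K_\sigma^n \1)(x) \leq C(x) \, r_n
        \qquad \text{for all } \sigma \in \Sigma \text{ and } n \geq 0 .
    \end{equation}
\end{definition}

Examples of rates are $(1+n)^{-p}$ with $p > 0$ and $\exp(-\theta n^\alpha)$
with $\theta > 0$ and $0 < \alpha < 1$.  For an admissible LDP, \eqref{eq:rate}
is equivalent to the error bound
\begin{equation*}
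    |(T_\sigma^n v)(x) - v_\sigma(x)| \leq C(x) \, r_n \, \|v - v_\sigma\|
    \qquad (\sigma \in \Sigma, \; v \in b\Xsf, \; n \geq 0).
\end{equation*}

With a rate we associate two nonincreasing functions on $[0, \infty)$, namely
\begin{equation*}
    \psi(d) \coloneqq \sup_{n \geq 1} \frac{\phi_n - d}{n}
    \qquad \text{and} \qquad
    \chi(d) \coloneqq \delta_t \;\text{ for } d \in [\phi_{t-1}, \phi_t).
\end{equation*}
Thus $\psi(d)$ is the least $\eta$ such that $e^{-d - n\eta} \leq r_n$ for all
$n \geq 0$.  Both functions take values in $(0, \delta_1]$.  We define $\Psi$ by
\eqref{eq:Psi}, allowing any nonnegative real argument.  The following lemma is
proved in the appendix.

\begin{lemma}\label{l:Psi}
    For every rate, every $s \geq 0$ and every integer $k \geq 1$,
    \begin{enumerate}
        \item $\Psi(s) = \int_0^s \psi(\kappa u) \diff u$, which increases to
            $\frac{1}{2\kappa} \sum_t \delta_t^2$ as $s \to \infty$,
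        \item $\psi(\phi_k) \leq \delta_k$, and $\Psi(s)/s \to 0$ as
            $s \to \infty$,
        \item $\int_0^{2 \kappa s} \chi(u) \diff u \geq 2 \kappa \Psi(s)$, and
        \item if $\sum_t \delta_t^2 = \infty$, then
            $\sum_t e^{-\epsilon \phi_t} < \infty$ for all $\epsilon > 0$.
    \end{enumerate}
\end{lemma}

\section{Convergence Results}\label{s:results}

Throughout this section $r$ is a fixed rate.  We bound the worst-case error of
VFI from both sides and then read off the threshold.

\subsection{A Lower Bound}\label{ss:lower}

In a deterministic LDP, define the \emph{weight} of a path to be the product of
the discount factors along it.  Then $(K_\sigma^n \1)(x)$ is the weight of the
first $n$ steps taken by $\sigma$ from $x$, while $(D^n \1)(x)$ is the largest
weight of any $n$-step path from $x$.  The example below separates these two
quantities.  A general path can travel far out and then recover most of its
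weight by coming back.  A stationary policy cannot, because it turns around as
soon as it meets a state from which it earlier moved outward.

\begin{example}\label{eg:ladder}
    Fix an integer $J \geq 1$ and set $\eta_j \coloneqq \psi(\kappa J j)$ for
    $j \geq 0$.  The \emph{ladder} has state space $\{0, 1, 2, \ldots\}$ and two
    kinds of moves:
    \begin{align*}
        \text{outward:} & \quad jJ \to (j+1)J
            && \text{with discount factor } \lambda^{-J} e^{-(J+1)\eta_j}, \\
        \text{inward:} & \quad y \to y - 1
            && \text{with discount factor } \lambda .
    \end{align*}
    At positive multiples of $J$ the two actions select between these moves.  At
    $0$ both actions move outward, and at all other states both move inward.
    Costs are $c_a = \1 - K_a \1$.
\end{example}

\begin{theorem}\label{t:lower}
    The ladder is an admissible deterministic LDP with two actions, bound
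    $\lambda$ and rate $r$, where one can take $C(0) = 1$.  There is an $m > 0$
    such that
    \begin{equation}\label{eq:lower}
        v^*(0) - (T^n 0)(0) = (D^n \1)(0)
        \geq m \, e^{-(1 + 1/J) \Psi(n)}
        \qquad \text{for all } n \geq 0 .
    \end{equation}
\end{theorem}

\begin{proof}
    Call $j$ the index of the outward move from $jJ$.  The weight of a path from
    $x$ to $y$ is
    \begin{equation}\label{eq:weight}
        \lambda^{x - y} \exp\Big( -(J+1) \sum \eta_j \Big),
    \end{equation}
    where the sum is over the indices of its outward moves, with multiplicity.

    Fix a policy, and suppose first that it starts at a state $x$ where it moves
    outward.  After an outward move of index $j$, the policy either makes the
    outward move of index $j + 1$, or makes $J$ inward moves and repeats the
    outward move of index $j$.  Consider its first $n \geq 1$ steps, and let $j$
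    be the index of the last outward move among them.  These steps end at a
    state $y \geq jJ$.  They include at least $n/(J+1)$ outward moves, each of
    index at most $j$.  Since $(\eta_j)$ is nonincreasing, \eqref{eq:weight} and
    the definition of $\psi$ bound their weight by
    \begin{equation*}
        \lambda^x \exp\big( -\kappa J j - n \psi(\kappa J j) \big)
        \leq \lambda^x r_n .
    \end{equation*}
    From a general state $x$, the policy first makes $s \leq x$ inward moves and
    is then in the case just treated.  The weight of its first $n$ steps is
    therefore at most
    $\lambda^x r_{(n-s)_+} \leq \lambda^x e^{\delta_1 x} r_n$.  This proves
    \eqref{eq:rate} with $C(x) = (\lambda e^{\delta_1})^x$.  Admissibility and
    the equality in \eqref{eq:lower} follow from Lemma~\ref{l:error}(ii).

    For the inequality, write $n = q(J+1) + s$ with $0 \leq s \leq J$.  Starting
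    from $0$, make $q$ outward moves and then $qJ$ inward moves, which leads back
    to $0$.  If $s > 0$, finish with one outward move and $s - 1$ inward moves.
    This path has weight at least
    \begin{equation*}
        \lambda^{-J} e^{-(J+1)\delta_1}
        \exp\Big( -(J+1) \sum_{j=0}^{q-1} \eta_j \Big).
    \end{equation*}
    For $j \geq 1$ we have
    $J \eta_j \leq \int_{(j-1)J}^{jJ} \psi(\kappa u) \diff u$, so
    $J \sum_{j < q} \eta_j \leq J \delta_1 + \Psi(n)$ by Lemma~\ref{l:Psi}(i).
    Hence \eqref{eq:lower} holds with $m = \lambda^{-J} e^{-2(J+1)\delta_1}$.
\end{proof}

\subsection{Upper Bounds}\label{ss:upper}

We now show that no LDP is much worse than the ladder.  The difficulty is that
$D^n \1$ is attained by a policy that varies with time, whereas \eqref{eq:rate}
concerns stationary policies.  As in positive dynamic programming
\citep{blackwell, ornstein}, we obtain a stationary policy by acting greedily on
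a suitable function.  Here the function is a weighted envelope over all
horizons.  It satisfies a family of affine inequalities under one and the same
policy, and we apply a different member of the family at each date.

\begin{theorem}\label{t:upper}
    Let $\sum_t \delta_t^2 = \infty$ and $0 < \gamma < 1/2$.  There is a constant
    $M$, depending only on $r$, $\lambda$ and $\gamma$, such that every
    admissible LDP with bound $\lambda$ and rate $r$ satisfies
    \begin{equation}\label{eq:upper}
        |(T^n v)(x) - v^*(x)|
        \leq M \, C(x) \, \|v - v^*\| \, e^{-\gamma \Psi(n)}
    \end{equation}
    for all $v \in b\Xsf$, $x \in \Xsf$ and $n \geq 0$.
\end{theorem}

\begin{proof}
    By Lemma~\ref{l:error}(i), it is enough to bound $D^n \1$.  Set
    \begin{equation*}
        \epsilon_k \coloneqq \tfrac12 \chi(\kappa k / \gamma),
        \qquad
        \omega_0 \coloneqq 1,
        \qquad
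        \omega_k \coloneqq \exp(\epsilon_1 + \cdots + \epsilon_k),
    \end{equation*}
    and note that $\epsilon_k \downarrow 0$.  Fix $n$, let
    \begin{equation*}
        f \coloneqq \max_{0 \leq k \leq n} \omega_k D^k \1 \in b\Xsf ,
    \end{equation*}
    and choose $\sigma \in \Sigma$ with $K_\sigma f = Df$.  We claim that
    \begin{equation}\label{eq:envelope}
        f \leq \omega_j \lambda^j \1 + e^{\epsilon_{j+1}} K_\sigma f
        \qquad \text{for every integer } j \geq 0 .
    \end{equation}
    Indeed, fix a state $y$ and let $k$ attain the maximum that defines $f(y)$.
    If $k \leq j$, then $f(y) \leq \omega_k \lambda^k \leq \omega_j \lambda^j$.
    If $k > j$, then
    \begin{equation*}
        f(y) = e^{\epsilon_k} D(\omega_{k-1} D^{k-1} \1)(y)
        \leq e^{\epsilon_{j+1}} (Df)(y) .
    \end{equation*}
    Both terms on the right of \eqref{eq:envelope} are nonnegative, so the claim
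    follows.

    For $t \geq 0$, put $j_t \coloneqq \lfloor \gamma \phi_t / \kappa \rfloor$
    and $\mu_t \coloneqq \omega_{j_t} \lambda^{j_t}$.  Since
    $\kappa (j_t + 1)/\gamma > \phi_t$, we have
    $\epsilon_{j_t + 1} \leq \chi(\phi_t)/2 = \delta_{t+1}/2$.  Taking $j = j_t$
    in \eqref{eq:envelope} and applying $e^{\phi_t/2} K_\sigma^t$ to both sides
    gives
    \begin{equation*}
        e^{\phi_t/2} K_\sigma^t f
        \leq \mu_t e^{\phi_t/2} K_\sigma^t \1
            + e^{\phi_{t+1}/2} K_\sigma^{t+1} f .
    \end{equation*}
    Summing over $t < N$ and using \eqref{eq:rate}, we get
    \begin{equation*}
        f(x) \leq C(x) \Big( \sum_{t < N} \mu_t e^{-\phi_t/2}
            + \|f\| e^{-\phi_N/2} \Big).
    \end{equation*}
    The last term vanishes as $N \to \infty$.  Moreover $\log \omega_j = o(j)$,
    so $\log \mu_t \leq (\gamma + o(1)) \phi_t$.  As $\gamma < 1/2$,
    Lemma~\ref{l:Psi}(iv) shows that
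    $M_0 \coloneqq \sum_{t \geq 0} \mu_t e^{-\phi_t/2}$ is finite.  This number
    depends only on $r$, $\lambda$ and $\gamma$, and
    \begin{equation*}
        \omega_n (D^n \1)(x) \leq f(x) \leq M_0 \, C(x).
    \end{equation*}
    Finally, by monotonicity of $\chi$, the inequality $1/\gamma > 2$ and
    Lemma~\ref{l:Psi}(iii),
    \begin{equation*}
        \log \omega_n + \frac{\delta_1}{2}
        \geq \frac12 \int_0^n \chi(\kappa u/\gamma) \diff u
        = \frac{\gamma}{2\kappa} \int_0^{\kappa n/\gamma} \chi(u) \diff u
        \geq \gamma \Psi(n).
    \end{equation*}
    Thus \eqref{eq:upper} holds with $M = M_0 e^{\delta_1/2}$.
\end{proof}

For deterministic programs, the factor of two between
Theorems~\ref{t:lower} and~\ref{t:upper} can be removed.  The proof starts from
the familiar decomposition of a walk into a simple path and simple cycles (see,
e.g., \citealp{karp}).

\begin{theorem}\label{t:det}
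    Within the class of deterministic LDPs, Theorem~\ref{t:upper} holds for all
    $0 < \gamma < 1$.
\end{theorem}

\begin{proof}
    Fix $x$ and write $C = C(x)$.  Call $-\log \beta$ the \emph{loss} of a step
    with discount factor $\beta$, and add losses along paths.  Each step has loss
    at least $-\kappa$.  Take a path $x = x_0, x_1, \ldots, x_n$, together with
    its actions, that has positive weight.  Write this weight as $C e^{-L}$.  It
    suffices to show that $L - \gamma \Psi(n)$ is bounded below by a constant
    depending only on $r$, $\lambda$ and $\gamma$.

    We build paths $\Gamma_t$ from $x$ to $x_t$ with no repeated state.  The path
    $\Gamma_0$ has no steps.  To obtain $\Gamma_{t+1}$, append to $\Gamma_t$ the
    step from $x_t$ to $x_{t+1}$ and, if this closes a cycle, delete the cycle.
    Each of the $n$ steps ends up either in $\Gamma_n$ or in exactly one deleted
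    cycle.

    Just before a cycle is deleted, the current path prescribes one action at
    each of its states.  Hence some policy follows that path from $x$ and then
    goes around the cycle forever.  By \eqref{eq:rate}, the cycle has positive
    loss.  The loss of $\Gamma_t$ is therefore at most that of the first $t$
    steps of the original path, and so
    \begin{equation}\label{eq:stem}
        \operatorname{loss}(\Gamma_{n-k}) + \log C \leq L + \kappa k
        \qquad (0 \leq k \leq n).
    \end{equation}
    The path $\Gamma_n$ is also followed by a policy.  If it has $\ell$ steps,
    then \eqref{eq:rate} gives
    $\operatorname{loss}(\Gamma_n) + \log C \geq \phi_\ell$, whence
    \begin{equation}\label{eq:split}
        L \geq \phi_\ell + (\text{total loss of the deleted cycles}).
    \end{equation}
    In particular $L \geq 0$, and each deleted cycle has loss at most $L$.

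    Let $1 \leq k \leq n$, and suppose that the step taken at time $n - k$ ends
    up in a deleted cycle with $p$ steps and loss $p \eta$.  Deletions remove
    only final segments, so $\Gamma_{n-k}$ remains an initial segment of the
    current path until this cycle is deleted.  The policy associated with the
    cycle thus follows $\Gamma_{n-k}$ to the state $x_{n-k}$, which lies on the
    cycle.  Let it go around $i$ more times.  By \eqref{eq:rate},
    \eqref{eq:stem} and monotonicity of $(\phi_t)$,
    \begin{equation*}
        \phi_{ip} \leq L + \kappa k + i p \eta \qquad (i \geq 0).
    \end{equation*}
    Given $t \geq 1$, take $i = \lceil t/p \rceil$.  Since $p \eta \leq L$, we
    obtain $\phi_t \leq 2L + \kappa k + t \eta$.  As $t$ is arbitrary,
    $\eta \geq \psi(\kappa k + 2L)$.

    Now spread the loss of each deleted cycle evenly over its steps.  The bound
    just proved applies to all but $\ell$ values of $k$.  Since $\psi$ is
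    nonincreasing, \eqref{eq:split} yields
    \begin{equation*}
        L \geq \phi_\ell + \sum_{k = \ell + 1}^n \psi(\kappa k + 2L).
    \end{equation*}
    For all large $k$ we have $\phi_k \leq \kappa k$, and then
    $\psi(\kappa k + 2L) \leq \psi(\phi_k) \leq \delta_k$ by
    Lemma~\ref{l:Psi}(ii).  Hence there is an $M_1$, depending only on $r$ and
    $\lambda$, such that
    \begin{equation*}
        L + M_1 \geq \sum_{k=1}^n \psi(\kappa k + 2L)
        \geq \Psi(n) - \Psi(1 + 2L/\kappa).
    \end{equation*}
    Because $\Psi(s) = o(s)$, there is an $M_2$, depending only on $r$,
    $\lambda$ and $\gamma$, with
    $\Psi(1 + 2L/\kappa) \leq (1/\gamma - 1) L + M_2$ for all $L \geq 0$.  We
    conclude that $L \geq \gamma \Psi(n) - \gamma (M_1 + M_2)$.
\end{proof}

Since $J$ in Theorem~\ref{t:lower} is arbitrary and $\Psi$ is unbounded when
$\sum_t \delta_t^2 = \infty$, the conclusion of Theorem~\ref{t:det} is false for
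every $\gamma > 1$.

\subsection{The Threshold}

Combining the two bounds gives our main result.

\begin{theorem}\label{t:threshold}
    For every $\lambda > 1$ and every rate $r$, the following are equivalent.
    \begin{enumerate}
        \item The Bellman operator of every admissible LDP with bound $\lambda$
            and rate $r$ is globally stable.
        \item $T^n 0 \to v^*$ in every such LDP that is deterministic and has
            two actions and countably many states.
        \item $\sum_t \delta_t^2 = \infty$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Clearly (i) implies (ii).  If (iii) fails, then $\Psi$ is bounded by
    Lemma~\ref{l:Psi}(i), and Theorem~\ref{t:lower} shows that (ii) fails.  If
    (iii) holds, then $\Psi(n) \to \infty$, and (i) follows from
    Theorems~\ref{t:psy} and~\ref{t:upper}.
\end{proof}

\begin{remark}
    Below the threshold, VFI can produce wrong decisions as well as wrong values.
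    Suppose that $\sum_t \delta_t^2 < \infty$, so that
    $m_0 \coloneqq \inf_n (D^n \1)(0)$ is positive in the ladder.  Add one state
    with two actions.  The first costs $1 - m_0/2$ and has discount factor zero.
    The second costs nothing and leads to $0$ with discount factor one.  The
    enlarged LDP is still admissible with rate $r$.  Since $v^*(0) = 1$, only the
    first action is optimal.  But $(T^n 0)(0) \leq 1 - m_0$, so, for every $n$,
    every $T^n 0$-greedy policy takes the second.
\end{remark}

\begin{remark}
    The threshold disappears if the uniformity in \eqref{eq:rate} is changed in
    either direction.  In the ladder, each policy eventually repeats a cycle of
    weight less than one or moves outward forever, so it converges geometrically
    at each state.  Hence no rate would suffice if $C$ could depend on $\sigma$.
    If instead $C$ is bounded, then $\sup_\sigma \|K_\sigma^N \1\| < 1$ for some
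    $N$, so $\sup_\sigma \sum_t e^{\epsilon t} \|K_\sigma^t \1\|$ is finite for
    some $\epsilon > 0$.  The envelope
    $f = \max_{k \leq n} e^{\epsilon k} D^k \1$ satisfies
    $f \leq \1 + e^\epsilon K_\sigma f$ for some $\sigma$, and iterating gives
    $\|D^n \1\| = O(e^{-\epsilon n})$.  This returns us to the setting of
    \citet{psyeh}, whose long-run discount condition is that $\|D^n \1\| < 1$ for
    some $n$.  That condition fails in every ladder, on both sides of the
    threshold, because there $\|D^n \1\| = \lambda^n$.
\end{remark}

\begin{remark}
    The results also bear on finite models, where VFI converges by
    \citet{veinott}.  The constant $M$ in \eqref{eq:upper} does not depend on the
    numbers of states and actions.  Conversely, cutting the ladder off at a
    distant state gives finite LDPs with $C(0) = 1$ in which \eqref{eq:lower}
    holds up to any prescribed horizon.  So $\sum_t \delta_t^2 = \infty$ is also
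    the exact condition under which \eqref{eq:rate} yields a vanishing error
    bound for VFI that is independent of the size of the model.
\end{remark}

\section{Applications}\label{s:app}

We first evaluate the bounds for a standard family of rates, and then turn to
undiscounted problems with unbounded costs.

\subsection{Stretched Exponential Rates}

In the next result, all LDPs are admissible with bound $\lambda$ and rate $r$.
The error means $|(T^n v)(x) - v^*(x)|$.  Upper bounds hold for every fixed $v$
and $x$, while lower bounds are attained by a ladder with $v = 0$ and $x = 0$.

\begin{proposition}\label{p:stretched}
    Let $r_n = \exp(-\theta n^\alpha)$ with $\theta > 0$ and $0 < \alpha < 1$.
    \begin{enumerate}
        \item If $\alpha < 1/2$, the error can stay bounded away from zero.
        \item If $\alpha = 1/2$, put $p \coloneqq \theta^2/(4 \log \lambda)$.
            The error is $O(n^{-q})$ for every $q < p/2$, and for every $q < p$
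            when the LDP is deterministic.  For each $q > p$, it can be bounded
            below by a positive multiple of $n^{-q}$.
        \item If $\alpha > 1/2$, there are $\theta_1, \theta_2 > 0$ such that the
            error is always $O(\exp(-\theta_1 n^{2 - 1/\alpha}))$ and can be
            bounded below by a positive multiple of
            $\exp(-\theta_2 n^{2 - 1/\alpha})$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    For $d > 0$, the maximum of $(\theta z^\alpha - d)/z$ over real $z > 0$ is
    attained where $\theta (1 - \alpha) z^\alpha = d$, and equals
    $\theta \alpha z^{\alpha - 1}$.  Rounding this $z$ up to an integer retains
    at least the fraction $z/(z+1)$ of the maximum.  Hence
    \begin{equation*}
        \psi(d) \sim \theta \alpha
        \Big( \frac{d}{\theta(1 - \alpha)} \Big)^{1 - 1/\alpha}
        \qquad (d \to \infty).
    \end{equation*}
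    By Lemma~\ref{l:Psi}(i), $\Psi(n)$ is bounded when $\alpha < 1/2$, is
    asymptotic to $p \log n$ when $\alpha = 1/2$, and is asymptotic to a positive
    multiple of $n^{2 - 1/\alpha}$ when $\alpha > 1/2$.  Now apply
    Theorems~\ref{t:lower}, \ref{t:upper} and~\ref{t:det}.
\end{proof}

The loss is striking at $\alpha = 1/2$.  Every policy can be evaluated at a
given state to accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations, while
VFI can need a positive power of $1/\epsilon$.

\subsection{Shortest Paths with Unbounded Costs}

Kernels with mass greater than one also arise in undiscounted problems, once
values are measured relative to a weight function.

\subsubsection{Setup}

Let $w \colon \Xsf \to [1, \infty)$ be measurable and let
$b_w \Xsf \coloneqq \{ wg : g \in b\Xsf \}$.  A \emph{weighted shortest path
problem with bound $\lambda$} assigns to each $a$ in a finite set $\Asf$ a cost
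$c_a \in b_w \Xsf$ and a nonnegative kernel $P_a$ with
\begin{equation*}
    P_a \1 \leq \1 \qquad \text{and} \qquad P_a w \leq \lambda w .
\end{equation*}
Missing probability represents termination.  The policy operators on $b_w \Xsf$
are $T_\sigma v = c_\sigma + P_\sigma v$, and $T$ is their pointwise minimum.

Division by $w$ preserves order and pointwise convergence.  It turns this
problem into an LDP with bound $\lambda$, costs $c_a / w$ and kernels
$K_a g = P_a(wg)/w$.  We say that the problem is admissible, or has rate $r$,
when this LDP does.  Absorbing $w(x)$ into the constant, rate $r$ means that
\begin{equation}\label{eq:wrate}
    (P_\sigma^n w)(x) \leq C(x) \, r_n
    \qquad (\sigma \in \Sigma, \; x \in \Xsf, \; n \geq 0).
\end{equation}
With $Qg \coloneqq \max_a P_a g$, we have $D^n \1 = Q^n w / w$.

\subsubsection{The Threshold for Shortest Paths}

The ladder has exactly this form with $w(y) = \lambda^{-y}$, except that this
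weight is not bounded away from zero.  Requiring $w \geq 1$ lowers the threshold
without removing it.

\begin{theorem}\label{t:ssp}
    Let $\lambda > 1$ and let $r$ be a rate.
    \begin{enumerate}
        \item If $\sum_n r_n < \infty$, then $T$ is globally stable on
            $b_w \Xsf$ in every admissible weighted shortest path problem with
            bound $\lambda$ and rate $r$.
        \item If $\sum_n r_n = \infty$, then there is such a problem, with two
            actions and countably many states, in which
            $(T^n 0)(x) \to -\infty$ at some state $x$.
    \end{enumerate}
\end{theorem}

Part (i) is a variant of classical results relating uniform tail conditions to
Lyapunov functions on countable state spaces \citep{hordijk, cavazos, altman}.
We include a short proof for general state spaces.  The contribution is part
(ii), which shows that summability cannot be weakened.

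\begin{proof}[Proof of (i)]
    By Lemma~\ref{l:error}(i), we need only show that $Q^n w \to 0$.  For
    $L \in \mathbb N$, let $g_L \coloneqq w \1\{w > L\}$, so that
    $Q^n w \leq L \, Q^n \1 + Q^n g_L$.  Since
    $P_\sigma^n \1 \leq P_\sigma^n w \to 0$, Lemma~\ref{l:error}(iii) applied to
    the kernels $P_a$ gives $Q^n \1 \to 0$.

    Next let $f \coloneqq \max_{0 \leq k \leq n} Q^k g_L \in b_w \Xsf$ and choose
    $\sigma$ with $P_\sigma f = Qf$.  Then $f \leq g_L + P_\sigma f$.  Iterating
    and using \eqref{eq:wrate}, we find that, for every $N$,
    \begin{equation*}
        (Q^n g_L)(x) \leq \sum_{t \geq 0} (P_\sigma^t g_L)(x)
        \leq \sum_{t < N} (Q^t g_L)(x) + C(x) \sum_{t \geq N} r_t .
    \end{equation*}
    The right side does not depend on $n$, so it bounds
    $\limsup_n (Q^n w)(x)$.  For fixed $t$, dominated convergence and finiteness
    of $\Asf$ give $Q^t g_L \downarrow 0$ as $L \to \infty$.  Letting
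    $L \to \infty$ and then $N \to \infty$ completes the proof.
\end{proof}

For part (ii), we release probability into a sequence of finite ladders at
different dates.  A nonstationary policy can time the returns from many ladders
so that they coincide.

\begin{proof}[Proof of (ii)]
    Consider the ladder with $J = 1$ built from the auxiliary rate
    $\rho_n \coloneqq \exp(-n^{1/3})$, and let $(\eta_k)$ be its parameters.  By
    Proposition~\ref{p:stretched}(i), there is an $m > 0$ such that, for every
    $n$, some $n$-step path from $0$ has weight at least $m$.  Since
    $\sum_n r_n = \infty$, the limit of $\phi_n / \log n$ is at most one.  Hence
    $r_n \geq n^{-2}$ for large $n$, and
    \begin{equation*}
        R \coloneqq \sum_{s \geq 0} \frac{\rho_s}{r_{s+1}} < \infty .
    \end{equation*}
    Choose $A > 0$ such that $w_t \coloneqq A 2^t r_t \geq 1$ for all $t \geq 0$.
    Choose strictly increasing integers $N_t > t$ with
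    $\sum_{s = t+1}^{N_t} r_s \geq t$, and put
    $p \coloneqq \min\{1/2, \lambda - 1\}$.

    The states are $z_t$ and $(t, k)$, where $t \geq 0$ and $0 \leq k \leq N_t$.
    The weight function is
    \begin{equation*}
        w(z_t) = w_t, \qquad w(t, k) = w_t \lambda^{N_t - k}.
    \end{equation*}
    From $z_t$, both actions lead to $z_{t+1}$ with probability $1/2$ and to
    $(t, 0)$ with probability $p \lambda^{-N_t}$.  From $(t, k)$, the outward
    action leads to $(t, k+1)$ with probability $e^{-2\eta_k}$ when $k < N_t$,
    and terminates when $k = N_t$.  The inward action leads to $(t, k-1)$ with
    probability one, except that at $k = 0$ it coincides with the outward action.
    Costs are $c_a = w - P_a w$.

    We have $w \geq 1$ and
    $(P_a w)(z_t) = w_{t+1}/2 + p w_t \leq \lambda w_t$.  On the states
    $(t, \cdot)$, the normalized kernels $K_a$ are those of the auxiliary ladder,
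    with the outward move from $N_t$ given discount factor zero.  So the problem
    has bound $\lambda$.  By Theorem~\ref{t:lower} and $\rho_n \leq R r_n$,
    condition \eqref{eq:wrate} holds at every state $(t, k)$.  In addition,
    \begin{equation}\label{eq:rungs}
        (P_\sigma^n w)(t, 0) \leq \rho_n \, w(t, 0) \;\; (n \geq 0),
        \qquad
        (Q^n w)(t, 0) \geq m \, w(t, 0) \;\; (n \leq N_t).
    \end{equation}
    Because $(\delta_t)$ is nonincreasing, $r_i r_{n-i} \leq r_n$ for
    $0 \leq i \leq n$.  The first bound in \eqref{eq:rungs} therefore gives
    \begin{align*}
        (P_\sigma^n w)(z_u)
        & \leq 2^{-n} w_{u+n} + p \sum_{i < n} 2^{-i} w_{u+i} \, \rho_{n-1-i} \\
        & \leq A 2^u \Big( r_n + \sum_{i < n} r_i \, \rho_{n-1-i} \Big)
          \leq A 2^u (1 + R) \, r_n .
    \end{align*}
    Thus the problem has rate $r$.  By Lemma~\ref{l:error}(ii), it is admissible
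    and $T^n 0 = w - Q^n w$.

    The two actions agree at every $z_t$, so the second bound in
    \eqref{eq:rungs} gives
    \begin{equation*}
        (Q^n w)(z_0)
        \geq \sum_{t < n} 2^{-t} p \lambda^{-N_t} (Q^{n-1-t} w)(t, 0)
        \geq A p m \sum_{t \,:\, t < n \leq N_t} r_t .
    \end{equation*}
    If $N_u < n \leq N_{u+1}$, the last sum includes $t = u + 1, \ldots, N_u$ and
    hence is at least $u$.  It follows that $(Q^n w)(z_0) \to \infty$ and
    $(T^n 0)(z_0) \to -\infty$.
\end{proof}

\section{Conclusion}\label{s:conc}

Optimality theory based on global stability needs no rate, but convergence of
VFI from arbitrary initial conditions does, as soon as discount factors can
exceed one or costs are measured against an unbounded weight.  For finitely many
actions, affine policy operators and the rates of Definition~\ref{d:rate}, we
found the exact requirement in both settings.  Two questions are left open.  The
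first is the best constant $\gamma$ in \eqref{eq:upper} for stochastic programs.
Its supremum lies between $1/2$ and $1$, and we have identified it only in the
deterministic case.  The second is the corresponding threshold when
convergence is measured in an $L^p$ norm rather than pointwise.

\section{Appendix}

Here we verify the properties of $\Psi$ used above.

\begin{proof}[Proof of Lemma~\ref{l:Psi}]
    If $g \colon [0, \infty) \to (0, \infty)$ is nonincreasing and $y \geq 0$,
    then
    \begin{equation}\label{eq:layer}
        \int_0^y g(u) \diff u
        = \min_{\epsilon > 0} \Big\{ y \epsilon
            + \int_0^\infty (g(u) - \epsilon)_+ \diff u \Big\}.
    \end{equation}
    Indeed, $g \leq \epsilon + (g - \epsilon)_+$ shows that the left side is at
    most the expression in braces, and equality holds at $\epsilon = g(y)$.

    For $d \geq 0$ and $\eta > 0$, we have $\psi(d) > \eta$ exactly when
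    \begin{equation*}
        d < \sup_{n \geq 0} \, (\phi_n - n \eta) = \sum_t (\delta_t - \eta)_+ .
    \end{equation*}
    By Tonelli's theorem, for all $\epsilon \geq 0$,
    \begin{equation*}
        \int_0^\infty (\psi(u) - \epsilon)_+ \diff u
        = \int_\epsilon^\infty \sum_t (\delta_t - \eta)_+ \diff \eta
        = \frac12 \sum_t (\delta_t - \epsilon)_+^2 .
    \end{equation*}
    Taking $g = \psi$ and $y = \kappa s$ in \eqref{eq:layer} and dividing by
    $\kappa$ gives the formula in (i).  The case $\epsilon = 0$ of the last
    display gives the limit.

    For (ii), note that $\phi_n \leq \phi_k + n \delta_k$ for all $n$, so
    $\psi(\phi_k) \leq \delta_k$.  Hence $\psi$ tends to zero at infinity, and
    $\Psi(s) = o(s)$ by (i).

    For (iii), the interval on which $\chi$ is defined to be $\delta_t$ has
    length $\delta_t$, so
    \begin{equation*}
        \int_0^\infty (\chi(u) - \epsilon)_+ \diff u
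        = \sum_t \delta_t (\delta_t - \epsilon)_+
        \geq \sum_t (\delta_t - \epsilon)_+^2 .
    \end{equation*}
    Now take $g = \chi$ and $y = 2 \kappa s$ in \eqref{eq:layer} and compare
    with \eqref{eq:Psi}.

    For (iv), if the limit of $\phi_n / \log n$ were finite, then
    $\delta_n \leq \phi_n / n = O(n^{-1} \log n)$ would be square summable.  So
    $\phi_n / \log n \to \infty$, and $e^{-\epsilon \phi_n} \leq n^{-2}$ for all
    large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Altman(1999)]{altman}
E.~Altman.
\emph{Constrained Markov Decision Processes}.
Chapman \& Hall/CRC, 1999.

\bibitem[Bertsekas(2017)]{bertsekas2017}
D.~P. Bertsekas.
Regular policies in abstract dynamic programming.
\emph{SIAM Journal on Optimization}, 27(3):1694--1727, 2017.

\bibitem[Bertsekas and Tsitsiklis(1991)]{bertsekas1991}
D.~P. Bertsekas and J.~N. Tsitsiklis.
An analysis of stochastic shortest path problems.
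\emph{Mathematics of Operations Research}, 16(3):580--595, 1991.

\bibitem[Blackwell(1967)]{blackwell}
D.~Blackwell.
Positive dynamic programming.
In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics
and Probability}, volume~1, pages 415--418, 1967.

\bibitem[Blondel and Nesterov(2009)]{blondel}
V.~D. Blondel and Y.~Nesterov.
Polynomial-time computation of the joint spectral radius for some sets of
nonnegative matrices.
\emph{SIAM Journal on Matrix Analysis and Applications}, 31(3):865--876, 2009.

\bibitem[Cavazos-Cadena and Hern\'andez-Lerma(1992)]{cavazos}
R.~Cavazos-Cadena and O.~Hern\'andez-Lerma.
Equivalence of Lyapunov stability criteria in a class of Markov decision
processes.
\emph{Applied Mathematics and Optimization}, 26:113--137, 1992.

\bibitem[Feinberg(2002)]{feinberg}
E.~A. Feinberg.
Total reward criteria.
In \emph{Handbook of Markov Decision Processes}. Kluwer, 2002.

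\bibitem[Hordijk(1974)]{hordijk}
A.~Hordijk.
\emph{Dynamic Programming and Markov Potential Theory}.
Mathematical Centre Tracts 51, Amsterdam, 1974.

\bibitem[Karp(1978)]{karp}
R.~M. Karp.
A characterization of the minimum cycle mean in a digraph.
\emph{Discrete Mathematics}, 23(3):309--311, 1978.

\bibitem[Ornstein(1969)]{ornstein}
D.~Ornstein.
On the existence of stationary optimal strategies.
\emph{Proceedings of the American Mathematical Society}, 20:563--569, 1969.

\bibitem[Peng et~al.(2026a)]{psy}
C.~Peng, J.~Stachurski, and J.~Yang.
Dynamic programming without contractivity.
arXiv:2606.12777, 2026a.

\bibitem[Peng et~al.(2026b)]{psyeh}
C.~Peng, J.~Stachurski, and C.-H. Yeh.
A general theory of dynamic programming under long run discount conditions.
arXiv:2612.38181, 2026b.

\bibitem[Pliska(1978)]{pliska}
S.~R. Pliska.
On the transient case for Markov decision chains with general state spaces.
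In \emph{Dynamic Programming and Its Applications}. Academic Press, 1978.

\bibitem[Stachurski and Zhang(2021)]{stachurski2021}
J.~Stachurski and J.~Zhang.
Dynamic programming with state-dependent discounting.
\emph{Journal of Economic Theory}, 192:105190, 2021.

\bibitem[Toda(2021)]{toda}
A.~A. Toda.
Perov's contraction principle and dynamic programming with stochastic
discounting.
\emph{Operations Research Letters}, 49(5):815--819, 2021.

\bibitem[van Hee et~al.(1977)]{vanhee}
K.~M. van Hee, A.~Hordijk, and J.~van der Wal.
Successive approximations for convergent dynamic programming.
In \emph{Markov Decision Theory}, Mathematical Centre Tracts 93, Amsterdam, 1977.

\bibitem[Veinott(1969)]{veinott}
A.~F. Veinott.
Discrete dynamic programming with sensitive discount optimality criteria.
\emph{Annals of Mathematical Statistics}, 40(5):1635--1660, 1969.

\end{thebibliography}

\end{document}
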